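# Efficient Markov neighborhood regression: the s² law for inference in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely one coefficient of a sparse high-dimensional regression can be estimated is a basic question of statistical inference. The rate is known, but the smallest attainable variance has been identified only under additional sparsity conditions on the design. This article determines it for generalized linear models with arbitrary well-conditioned sub-Gaussian features, which may be continuous, discrete or mixed. If the model has at most s = o(√n/log p) nonzero coefficients, the efficiency bound is the largest Cramér–Rao bound among subset regressions with O(s²) features. A corrected Markov neighborhood regression attains this bound without any graphical, incoherence or minimum-signal condition. For linear models, s² is also the critical dimension for reducing high-dimensional inference to one ordinary subset regression. Subsets of any larger order suffice for every design, while for some designs no rule that selects o(s²) features is valid.

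**KEYWORDS** confidence interval, efficiency bound, Markov neighborhood, sparsity, subset regression

## 1 | INTRODUCTION

Many studies record far more features than subjects and still require a confidence interval for the effect of each feature. Two families of methods provide one. The first corrects the bias of a penalized estimator, as in the desparsified Lasso [1–3]. The second selects a few features and runs an ordinary regression on them, as in double selection [4] and Markov neighborhood regression (MNR) [5]. Sun and Liang [6] extended MNR to generalized linear models (GLMs) with mixed features, assuming a sparse graph, incoherence and minimum signal strengths. Their work raises two questions. How many features must the low-dimensional regression contain? And how short can a valid interval be?

The second question has been answered at the level of rates. With n observations, p features and sparsity s, the optimal length for an unknown design is of order $n^{-1/2}+s\log p/n$, provided $p\ge s^{2+c}$ [7,8]. The leading constant is much less understood.

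- The desparsified Lasso is known to be efficient when the relevant column of the inverse information matrix is sparse enough to be a direction within the model [2,9]. Such sparsity generally fails in GLMs [10].
- Javanmard and Montanari [3] avoid this condition. Their lower bound uses submodels with about s features and can differ from their upper bound by a condition number.
- For Gaussian designs, van de Geer [11] showed that the usual variance can be improved. Her matching lower bound for exactly sparse models again requires a sparse direction.

Bellec and Zhang [12] study efficiency under directional regularity conditions. Armstrong, Kolesár and Kwon [13] treat convex constraints in place of sparsity.

This article shows that both questions are governed by neighborhoods of size s². We obtain the exact efficiency bound for every well-conditioned sub-Gaussian design throughout the range $s=o(\sqrt n/\log p)$. Both halves of the result go beyond the work above. The lower bound uses directions with s² nonzero entries, which lie outside the model. The upper bound uses a nonlinear correction, and Section 4 gives a design on which the usual debiasing formula cannot attain it.

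Three ideas are borrowed. An elbow at dimension s² is known in the minimax *rate* for estimating the sum of a sparse Gaussian mean [14,15]. Our least favorable prior is Maurey's random sparsification [16]. Our correction adapts the Fourier device that Jin [17] used to count nonzero normal means.

Section 2 reviews MNR. Section 3 states the efficiency bound and gives an algorithm that attains it. Section 4 works out an example, and Section 5 determines the critical dimension of a subset regression. Section 6 discusses limitations. The proofs are in Appendix A.

## 2 | A BRIEF REVIEW OF MNR AND ITS VARIANCE

We observe n independent copies of $(Y,X)$, where $X\in\mathbb R^p$ may include a constant coordinate and

$$f(y\mid x)=c(y)\exp\{y\,x^T\beta-\varphi(x^T\beta)\}.\tag{1}$$

The dispersion is known and set to one. Let $S_*$ be the support of β, and let $I_\beta=E[\varphi''(X^T\beta)XX^T]$. The target is $\theta=\alpha^T\beta$ for a given unit vector α. The main case is the coordinate vector $\alpha=e_j$.

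To make inference on $\beta_j$, MNR estimates $S_*$ and the Markov blanket $\xi_j$ of $X_j$. It then fits the GLM on $D=\{j\}\cup\hat\xi_j\cup\hat S_*$. A correctly specified subset model D has Cramér–Rao bound $\alpha_D^T(I_\beta)_{DD}^{-1}\alpha_D$, where the submatrix is taken before inversion. The largest such bound among subsets with at most d features is

$$V_\beta(d)=\max_{|D|\le d}\alpha_D^T(I_\beta)_{DD}^{-1}\alpha_D=\max_{\|u\|_0\le d}\{2\alpha^Tu-u^TI_\beta u\}.\tag{2}$$

In a linear model with $\alpha=e_j$, the number $1/V_\beta(d)$ is the mean squared residual of $X_j$ on its best $d-1$ linear predictors. The desparsified Lasso has variance $V_\beta(p)$, as does MNR in a linear model with Gaussian features [5]. Subset models that lie inside the sparse model give a lower bound of at most $V_\beta(s)$. The problem is to locate the truth between these two values.

## 3 | THE EFFICIENCY BOUND AND AN MNR METHOD THAT ATTAINS IT

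The function φ and the constant $C_0$ below are fixed. Everything else may depend on n.

**Assumption 1.** For all $v\in\mathbb R^p$, $\|X^Tv\|_{\psi_2}\le C_0\|v\|_2$ and $E(X^Tv)^2\ge\|v\|_2^2/C_0$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Assumption 2.** The function φ is finite on $\mathbb R$, with $0<\varphi''\le C_0$ and $|\varphi'''|\le C_0\varphi''$. Moreover, $\|\beta\|_0\le s$ and $\|\beta\|_2\le C_0$.

**Assumption 3.** We have $p\ge n$, $s\ge1$ and $\kappa:=s\log p/\sqrt n\to0$.

These assumptions cover linear and logistic regression. To state a local bound, take $\beta^0$ with $\|\beta^0\|_0\le s/2$ and $\|\beta^0\|_2\le C_0/2$, and put

$$\mathcal B=\Big\{\beta:\ \|\beta\|_0\le s,\ \|\beta-\beta^0\|_2\le\sqrt{s\log p/n}\Big\}.$$

An estimator is *regular* if $\sqrt n(\hat\theta-\alpha^T\beta)$ has the same limit law along every sequence $\beta\in\mathcal B$. Define

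$$V^*=\lim_{K\to\infty}\ \lim_{n\to\infty}V_{\beta^0}(Ks^2),\tag{3}$$

where K runs over the positive integers. Since $V_{\beta^0}$ is bounded, the inner limits all exist along a subsequence, and we work along such a subsequence.

**Theorem 1** (The s² law). *Suppose Assumptions 1 to 3 hold.*

*(i) The limit law of every regular estimator has variance at least $V^*$.*

*(ii) If its tuning parameter ν tends to zero slowly enough, the estimator of Algorithm 1 is regular with limit law $\mathcal N(0,V^*)$.*

*(iii) Let $1\le d=o(s^2)$ and $Z\sim\mathcal N(0,1)$. For every estimator, regular or not, and every fixed $x>0$,*

$$\inf_{\beta\in\mathcal B}P_\beta\big(\sqrt n|\hat\theta-\alpha^T\beta|\le x\big)\le P\Big(\sqrt{V_{\beta^0}(d)}\,|Z|\le x\Big)+o(1).$$

*Parts (i) and (iii) hold even for estimators that know $\beta^0$ and the law of X.*

The square arises as follows. A perturbation of Euclidean length $n^{-1/2}$ on d coordinates is the average of random s-sparse vectors, built from spikes of at most $\sqrt d/s$ standard errors. When $d\ll s^2$, the data cannot distinguish this mixture from the dense perturbation. The statistician must therefore pay for all d nuisance coefficients.

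In the algorithm, $C_1$ is a sufficiently large constant depending on $C_0$ and φ, and $\nu\in[\kappa^{1/4},1]$. If a step cannot be carried out, the output is arbitrary. We show that this has probability tending to zero.

---

**Algorithm 1.** Corrected Markov neighborhood regression

**(a) (Pilot estimation)** On the first $n_1=\lceil\kappa^{1/4}n\rceil$ observations, minimize the average negative log-likelihood plus $C_1\sqrt{\log p/n_1}\,\|\beta\|_1$. Keep the s largest coordinates in absolute value, and call the result b.

On the remaining $m=n-n_1$ observations, put $\hat w_i=\varphi''(X_i^Tb)$ and $R_i=\{Y_i-\varphi'(X_i^Tb)\}/\sqrt{\hat w_i}$. Let A be the matrix with rows $\sqrt{\hat w_i/m}\,X_i^T$.

**(b) (Neighborhood construction)** For a set D, let $u^D$ be the vector supported on D that solves $(A^TAu^D)_D=\alpha_D$. Start with $N=\{l\}$, where l maximizes $|\alpha_l|$. While the vector

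$$a=A^TAu^N-\alpha$$

has an entry with $|a_l|>\tau:=\nu/s$, add one such l to N and recompute a. At termination, put $g=Au^N$ and $\hat V=\|g\|_2^2$.

**(c) (Correction for omitted features)** Let $\tau_1=\kappa^{1/4}/(s\sqrt{\log p})$ and $T=\{l:|a_l|>\tau_1\}$. Find a matrix W with columns $W_l\in\mathbb R^m$, $l\in T$, such that the linear map $Bv=W^TAv-v_T$ satisfies

$$\|W\|_{op}\le C_1,\qquad \max_l\sum_i\frac{W_{il}^4}{\hat w_i^2}\le\frac{C_1}m,\qquad \max_{l,k}|B_{lk}|\le C_1\sqrt{\frac{\log p}m},\tag{4}$$

$$\sum_{l\in T}a_l^2(Bv)_l^2\le C_1\frac{\log p}m\|v\|_2^2\quad\text{whenever }\|v\|_0\le2s.\tag{5}$$

With $t_l=\sqrt\nu/(s|a_l|)$, define

$$f_l(y)=y-t_l\exp\Big(\frac{\|W_l\|_2^2}{2t_l^2}\Big)\sin\frac y{t_l},\qquad \hat L=\sum_{l\in T}a_lf_l(W_l^TR).$$

**(d) (Subset regression)** Return $\hat\theta=\alpha^Tb+m^{-1/2}(g^TR-\hat L)$, with standard error $(\hat V/m)^{1/2}$.

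---

The term $g^TR$ comes from the least squares regression of the Pearson residuals on the columns of A in N. Its omitted-variable bias is estimated by $\hat L$. Under Gaussian noise of variance $\|W_l\|_2^2$ around a signal x, the function $f_l$ has mean $x-t_l\sin(x/t_l)$. This mean is nearly zero for small x and is always within $t_l$ of x.

**Theorem 2** (Validity of Algorithm 1). *Suppose Assumption 3 holds and $\nu\to0$. Uniformly over all α, β and feature distributions satisfying Assumptions 1 and 2, we have $|N|\le Cs^2/\nu^2$ with probability tending to one, and*

$$\sqrt m(\hat\theta-\theta)=\hat V^{1/2}Z_n+o_P(1),\qquad Z_n\xrightarrow{d}\mathcal N(0,1),\tag{6}$$

$$V_\beta(s^2/\nu)-o_P(1)\le\hat V\le V_\beta(s^2/\nu^3)+o_P(1).\tag{7}$$

*In particular, for $\alpha=e_j$ the Wald interval has asymptotically exact coverage, uniformly. If $s\le\sqrt n/(\log p)^3$, constraint (5) may be omitted.*

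Without (5), step (c) is a convex feasibility problem of polynomial size, and the algorithm runs in polynomial time.

**Remark 1** (When the desparsified Lasso is efficient). Put $u^*=I_{\beta^0}^{-1}\alpha$. By (2),

$$V_{\beta^0}(p)-V_{\beta^0}(d)=\min_{\|u\|_0\le d}(u-u^*)^TI_{\beta^0}(u-u^*).$$

So the classical variance $\alpha^TI_{\beta^0}^{-1}\alpha$ is the efficiency bound if and only if $u^*$ can be approximated arbitrarily well, in Euclidean norm, by vectors with $O(s^2)$ nonzero entries.

**Remark 2** (Optimality among all estimators). Suppose $V_{\beta^0}(Ks^2)-V_{\beta^0}(s^2/K)\to0$ for every K. Then Theorem 1(iii) shows that no uniformly valid fixed-length interval is asymptotically shorter than that of Algorithm 1. This is the typical situation. Because $V_{\beta^0}$ is monotone and bounded, for $K\ge2$ the difference exceeds η for at most $C\eta^{-1}\log K$ of the values $s=1,2,4,8,\dots$.

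## 4 | AN ILLUSTRATIVE EXAMPLE

Consider the linear model with $\alpha=e_1$ and $\beta^0=0$. Fix $0<\varrho<1$. Let $Z,X_2,\dots,X_p$ be independent standard normal variables, and set

$$X_1=\varrho\,k^{-1/2}(X_2+\dots+X_{k+1})+\sqrt{1-\varrho^2}\,Z.\tag{8}$$

The covariance matrix Σ has eigenvalues in $[1-\varrho,1+\varrho]$. The Markov blanket of $X_1$ has k members, and

$$V_0(d)=\{1-\varrho^2\min(d-1,k)/k\}^{-1}.$$

### 4.1 | The cost of the Markov blanket

If $k=O(s^2)$, then $V^*=1/(1-\varrho^2)$. The full cost of adjusting for the blanket is unavoidable, even when only a vanishing fraction of its members can affect the response.

If $k/s^2\to\infty$, then $V^*=1$. This is the variance available to an oracle who knows $S_*$. For $\varrho=0.8$, Algorithm 1 then shortens the full-blanket interval by 40%.

### 4.2 | Linear debiasing does not attain the bound

Let $s^2\ll k\ll s^2\log p$. Consider the usual estimator $\tilde b_1+u^T\mathbf X^T(\mathbf Y-\mathbf X\tilde b)/n$. Here u is a nonrandom vector of bounded norm, and $\tilde b$ is the Lasso with penalty at least $2\sqrt{\log p/n}$.

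If $\beta\in\mathcal B$ and $\|\beta\|_\infty\le\frac14\sqrt{\log p/n}$, Bernstein's inequality gives

$$\|\mathbf X^T\mathbf Y/n\|_\infty\le(\tfrac12+\sqrt2+o(1))\sqrt{\log p/n}$$

with probability tending to one. On this event $\tilde b=0$. The estimator is therefore asymptotically normal, with variance $u^T\Sigma u/n$ and bias $c^T\beta$, where $c=\Sigma u-e_1$.

Regularity forces the s largest values of $|c_l|$ to have sum $o(1/\sqrt{\log p})$. For $D=\{1,\dots,k+1\}$, this gives $\|c_D\|_2^2=o\{(1+k/s^2)/\log p\}\to0$. Consequently,

$$u^T\Sigma u\ge(e_1+c)_D^T\Sigma_{DD}^{-1}(e_1+c)_D\to\frac1{1-\varrho^2}>V^*.$$

## 5 | THE CRITICAL DIMENSION OF A SUBSET REGRESSION

The appeal of MNR is that its last step is a textbook regression. We now ask how small that regression can be. Consider the linear model with $\mathcal N(0,1)$ errors. For $D\ni j$, let $\hat\beta_j(D)$ be the least squares coefficient computed from all n observations. The *subset interval* is

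$$\hat\beta_j(D)\pm z\,[(\mathbf X_D^T\mathbf X_D)^{-1}]_{jj}^{1/2},\qquad z=\Phi^{-1}(1-q/2).$$

A *selection rule* may choose D as any function of the same data, including the responses.

**Theorem 3** (Critical dimension). *Suppose Assumption 3 holds.*

*(i) If $d/s^2\to\infty$, there is a selection rule with $|D|\le d$ whose subset interval has coverage tending to $1-q$, uniformly under Assumptions 1 and 2.*

*(ii) Suppose $1\le d=o(s^2)$. Take $j=1$ and design (8) with $d\ll k\ll s^2$. Every selection rule with $|D|\le d$ has worst-case coverage at most $2\Phi(z\sqrt{1-\varrho^2})-1+o(1)$.*

*(iii) Let $\kappa^{1/4}\le\nu\to0$. Run steps (a) and (b) both on the full sample, with τ replaced by $\nu/(s\sqrt{\log p})$, and take $D=N\cup\operatorname{supp}(b)$. Then $|D|=O_P(\nu^{-2}s^2\log p)$, and the subset interval has coverage tending to $1-q$, uniformly under Assumptions 1 and 2.*

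For $\varrho=0.8$, part (ii) limits a nominal 95% interval to about 76% coverage. The rule in (i) uses an exhaustive search. Part (iii) shows that, for an extra factor of log p in size, ordinary MNR with a greedily chosen neighborhood is already uniformly valid.

## 6 | DISCUSSION

The neighborhood that matters for inference is set by the sparsity of the response model. Every well-conditioned design has such a neighborhood, of size about s², whether or not its features form a sparse graph. Its subset regression determines the efficiency bound.

The results have some limits. They take the dispersion and an upper bound s as known. The bound on φ″, also imposed in [6], excludes Poisson regression, and Cox regression is not covered. Theorem 3 concerns linear models only. Finally, when $V_{\beta^0}(d)$ changes by a fixed amount within the window $d\asymp s^2$, Theorem 1 is exact for regular estimators but only brackets the minimax length over all estimators.

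## APPENDIX A

### A.1 Preliminaries

The constants c and C depend only on $C_0$, $C_1$ and φ. "With high probability" means with probability tending to one. We argue along arbitrary sequences of admissible distributions, which gives uniformity.

Assumption 2 implies

$$e^{-C_0|x|}\le\varphi''(\vartheta+x)/\varphi''(\vartheta)\le e^{C_0|x|}.\tag{A1}$$

For $\|\beta\|_2\le2C_0$, the eigenvalues of $I_\beta$ lie in $[c,C]$. The lower bound follows from (A1) and

$$\{E(X^Tv)^2\}^2\le v^TI_\beta v\cdot E[(X^Tv)^2/\varphi''(X^T\beta)].$$

Since φ‴ is bounded, $\|I_\beta-I_b\|_{op}\le C\|\beta-b\|_2$. Since $\varphi''\le C_0$, the variable $Y-\varphi'(X^T\beta)$ is conditionally sub-Gaussian with variance proxy $C_0$. Its fourth moment and its fourth cumulant $\varphi''''$ are therefore bounded.

We also use a standard consequence of Bernstein's inequality and a union bound over 1/4-nets of sparse spheres. Let $(U_i,U_i')$, $i\le m$, be i.i.d. pairs of vectors in $\mathbb R^p$ with bounded sub-Gaussian norms. With high probability, for all $\ell\le m/\log p$ and all ℓ-sparse unit vectors u and v,

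$$\Big|\frac1m\sum_i(u^TU_i)(v^TU_i')-E(u^TU_1)(v^TU_1')\Big|\le C\sqrt{\frac{\ell\log p}m}.\tag{A2}$$

Finally, $\max_{i,l}|X_{il}|\le C\sqrt{\log p}$ with high probability.

### A.2 Proof of the lower bounds

Let $1\le d=O(s^2)$, and let u attain the maximum in (2) at $\beta^0$. Then

$$\alpha^Tu=u^TI_{\beta^0}u=V:=V_{\beta^0}(d),\qquad\|u\|_2\le C.$$

Put $\beta^h=\beta^0+hu/\sqrt n$. This vector need not be s-sparse. Write $P_\beta$ for the law of the whole sample.

#### A.2.1 Sparse mixtures imitate dense alternatives

Let $s'=s-\|\beta^0\|_0\ge s/2$ and $\mu=\|u\|_1/s'\le C\sqrt d/s$. Draw indices $J_1,\dots,J_{s'}$ independently with $P(J_i=l)=|u_l|/\|u\|_1$, and set

$$\tilde u=\mu\sum_{i=1}^{s'}\operatorname{sign}(u_{J_i})e_{J_i},\qquad\zeta=\tilde u-u.$$

Then $\tilde u$ is $s'$-sparse, $E\zeta=0$, and $\operatorname{Cov}(\zeta)\preceq\mu\operatorname{diag}(|u_l|)$. Hence

$$E\|\zeta\|_2^2\le s\mu^2,\qquad E(\alpha^T\zeta)^2\le C\mu.\tag{A3}$$

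The inequalities $1+y\le e^y$ and $e^y-1-y\le2(\cosh y-1)$ give, for every $x\in\mathbb R^p$,

$$Ee^{x^T\zeta}\le e^{\Gamma(x)},\qquad\Gamma(x):=\frac2\mu\sum_l|u_l|\{\cosh(\mu x_l)-1\}.\tag{A4}$$

**Lemma 1.** *Fix h such that $h^2\mu(1+\mu)\le c$ for all large n. There is an event G, determined by ζ, with $P(G^c)\le Ch^4\mu^2+o(1)$ and the following properties for large n.*

*(a) On G, the vector $\beta^0+h\tilde u/\sqrt n$ belongs to $\mathcal B$.*

*(b) The mixture $M_h=E[P_{\beta^0+h\tilde u/\sqrt n}\mid G]$ satisfies $\mathrm{TV}(M_h,P_{\beta^h})\le Ch^2\mu+o(1)$.*

*Proof.* Write $H=I_{\beta^h}$ and $Q=\Gamma(3h^2H\zeta)$. Applying (A4) with $x=\pm3h^2\mu He_l$ gives

$$E\cosh\{3h^2\mu(H\zeta)_l\}-1\le Ch^4\mu^3\sum_k|u_k|H_{lk}^2.$$

Here we used that $h^2\mu^2$ and $h^4\mu^3$ are bounded. Therefore

$$EQ\le Ch^4\mu^2\sum_{l,k}|u_l||u_k|H_{lk}^2\le Ch^4\mu^2\sum_{l,k}u_l^2H_{lk}^2\le Ch^4\mu^2.$$

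Let $G=\{Q\le1,\ \|\zeta\|_2^2\le s\sqrt{\log p}\}$. Markov's inequality and (A3) give the bound on $P(G^c)$. On G, we have $|h|\|\tilde u\|_2=o(\sqrt{s\log p})$, which proves (a).

For (b), let ζ′ be an independent copy of ζ, with corresponding event G′. Put $\vartheta=X^T\beta^h$, $\Lambda=hX^T\zeta/\sqrt n$ and $\Lambda'=hX^T\zeta'/\sqrt n$. By (1),

$$1+\chi^2(M_h\|P_{\beta^h})=P(G)^{-2}E\big[1_G1_{G'}(E_Xe^\Psi)^n\big],$$

where

$$\Psi=\varphi(\vartheta+\Lambda+\Lambda')-\varphi(\vartheta+\Lambda)-\varphi(\vartheta+\Lambda')+\varphi(\vartheta).$$

We have $|\Psi|\le C_0|\Lambda\Lambda'|$ and

$$\Psi=\varphi''(\vartheta)\Lambda\Lambda'+\tfrac12\varphi'''(\vartheta)(\Lambda^2\Lambda'+\Lambda\Lambda'^2)+O(\Lambda^4+\Lambda'^4).$$

On $G\cap G'$, the squared sub-Gaussian norms of Λ and Λ′ are $O(\kappa/\sqrt n)$. Using $e^\Psi\le1+\Psi+\Psi^2e^{|\Psi|}$, we obtain

$$(E_Xe^\Psi)^n\le\exp\{h^2\zeta^TH\zeta'+\gamma(\zeta)^T\zeta'+\gamma(\zeta')^T\zeta+O(\kappa^2)\},$$

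where

$$\gamma(\zeta)=\frac{h^3}{2\sqrt n}E_X[\varphi'''(\vartheta)(X^T\zeta)^2X],\qquad\|\gamma(\zeta)\|_2=O(\kappa)\ \text{ on }G.$$

Integrating first over ζ′ and using (A4),

$$E[1_Ge^{3h^2\zeta^TH\zeta'}]\le E[1_Ge^Q]\le1+2EQ,$$

$$E[1_Ge^{3\gamma(\zeta)^T\zeta'}]\le E[1_Ge^{\Gamma(3\gamma(\zeta))}]\le1+o(1).$$

Hölder's inequality with three equal exponents now gives $\chi^2(M_h\|P_{\beta^h})\le Ch^4\mu^2+o(1)$. This proves (b). ∎

The same expansion, with $\vartheta=X^T\beta^0$ and $\Lambda=\Lambda'=hX^Tu/\sqrt n$, gives

$$\chi^2(P_{\beta^h}\|P_{\beta^0})\le e^{h^2V}-1+o(1).\tag{A5}$$

#### A.2.2 Proof of Theorem 1(i)

Let the random variable L have the limit law of a regular estimator. We may assume that its variance v is finite. After shifting the estimator, we may also assume $EL=0$.

Fix K, take $d=Ks^2$, and let $V_K=\lim_nV$. Then μ is bounded, so Lemma 1 applies to all small $h>0$. Put $U=\sqrt n(\hat\theta-\alpha^T\beta^0)$, and fix $t>0$. Regularity gives, uniformly over $\mathcal B$,

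$$E_\beta\sin(tU)=E\sin\big(t\{L+\sqrt n\,\alpha^T(\beta-\beta^0)\}\big)+o(1).$$

Average this over the prior in Lemma 1. Using (A3) and $E\zeta=0$,

$$\begin{aligned}E_{\beta^h}\sin(tU)&=E\sin\big(t\{L+hV+h\alpha^T\zeta\}\big)+O(h^2)+o(1)\\&=E\sin(tL)+thV\,E\cos(tL)+O(h^2)+o(1).\end{aligned}$$

Here ζ is independent of L, and the constant in $O(h^2)$ may depend on K and t.

By the Cauchy–Schwarz inequality,

$$|E_{\beta^h}\sin(tU)-E_{\beta^0}\sin(tU)|^2\le E_{\beta^0}\sin^2(tU)\,\chi^2(P_{\beta^h}\|P_{\beta^0}).$$

Letting $n\to\infty$ and using (A5), we get

$$thV_K\,E\cos(tL)\le t\sqrt v\,(e^{h^2V_K}-1)^{1/2}+O(h^2).$$

Divide by th. Let $h\to0$ and then $t\to0$. This yields $V_K\le\sqrt{vV_K}$, so $v\ge V_K$. Finally let $K\to\infty$. ∎

#### A.2.3 Proof of Theorem 1(iii)

It suffices to consider a subsequence along which $V\to V_\infty$ and the infimum in the statement tends to some π. If $V_\infty=0$, there is nothing to prove.

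Since $\mu\to0$, Lemma 1 applies to every fixed h. It gives $\mathrm{TV}(M_h,P_{\beta^h})\to0$, while (A3) gives $\alpha^T\zeta\to0$ in probability. Hence, for every h and every $x'>x$,

$$\liminf_nP_{\beta^h}\big(\sqrt n|\hat\theta-\alpha^T\beta^h|\le x'\big)\ge\pi.$$

A Taylor expansion and Lyapunov's theorem show that, under $P_{\beta^0}$,

$$\log(dP_{\beta^h}/dP_{\beta^0})=h\Xi_n-h^2V_\infty/2+o_P(1),\qquad\Xi_n\xrightarrow{d}\mathcal N(0,V_\infty).$$

Also, $\sqrt n\,\alpha^T(\beta^h-\beta^0)\to hV_\infty$. The Hájek–Le Cam theorem [18, Theorem 3.11.5] bounds the local asymptotic minimax risk in such a family, for any bowl-shaped loss, below by the expected loss of $\mathcal N(0,V_\infty)$. With the loss $1\{|\cdot|>x'\}$, it gives $\pi\le P(\sqrt{V_\infty}|Z|\le x')$. Let $x'\downarrow x$. ∎

### A.3 Proof of validity of Algorithm 1

#### A.3.1 The pilot estimate

**Lemma 2.** *For any $n_1\in[\kappa^{1/4}n,n]$, with high probability $\|b-\beta\|_2\le C\sqrt{s\log p/n_1}$.*

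*Proof.* We follow the standard argument [19]. Let $\mathcal L$ be the average negative log-likelihood and λ the penalty level. Bernstein's inequality gives $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda/2$ with high probability.

Let $\beta+v$ lie on the segment from β to a penalized minimizer. By convexity,

$$0\le\mathcal E(v):=\mathcal L(\beta+v)-\mathcal L(\beta)-\nabla\mathcal L(\beta)^Tv\le\tfrac32\lambda\|v_{S_*}\|_1-\tfrac12\lambda\|v_{S_*^c}\|_1.$$

Thus $\|v\|_1\le4\sqrt s\|v\|_2$ and $\mathcal E(v)\le\frac32\lambda\sqrt s\|v\|_2$.

Suppose $\|v\|_2=M\sqrt s\lambda$ for a constant M. Then $\max_i|X_i^Tv|=O(\kappa^{7/8})$, so (A1) gives $\mathcal E(v)\ge\frac14v^T\nabla^2\mathcal L(\beta)v$. The entries of $\nabla^2\mathcal L(\beta)-I_\beta$ are $O(\lambda)$, and $s\lambda\to0$. Hence $\mathcal E(v)\ge c\|v\|_2^2$, which is a contradiction for large M. Keeping the s largest coordinates at most doubles the error. ∎

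Condition on a pilot sample for which Lemma 2 holds. Put $\Delta=\beta-b$ and $\delta=\sqrt m\Delta$. Then δ is 2s-sparse, and

$$\sqrt n\|\Delta\|_2^2\le C\kappa^{3/4},\qquad\|\delta\|_2^2\le C\kappa^{-1/4}s\log p,\qquad\|\delta\|_1\le C\kappa^{-1/8}s\sqrt{\log p}.\tag{A6}$$

With high probability, $\max_i|X_i^T\Delta|\le C\kappa^{7/8}$ and $m^{-1}\sum_i(X_i^T\Delta)^4\le C\|\Delta\|_2^4$. Let $w_i=\varphi''(X_i^T\beta)$ and $\varepsilon_i=\{Y_i-\varphi'(X_i^T\beta)\}/\sqrt{\hat w_i}$. Taylor's theorem and (A1) give

$$R=A\delta+\varepsilon+r,\qquad|r_i|\le C(X_i^T\Delta)^2,\qquad\|r\|_2\le C\kappa^{3/4}.\tag{A7}$$

Given the features, the $\varepsilon_i$ are independent and centered. They satisfy $E\varepsilon_i^2=w_i/\hat w_i=1+o(1)$ uniformly in i, and $E\varepsilon_i^4\le C/\hat w_i^2$.

#### A.3.2 The neighborhood

Put $\bar k=\kappa n/\log p=s\sqrt n$. Note that $\tau\ge\tau_1$ and $\tau_1^{-2}=\kappa^{1/2}\bar k$. By (A2), with high probability

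$$\max_{|D|\le\bar k}\|(A^TA-I_\beta)_{DD}\|_{op}=o(1).\tag{A8}$$

**Lemma 3.** *With high probability, the following statements hold.*

*(a) We have $|N|\le C\tau^{-2}$, and the bounds (7) hold.*

*(b) We have $|T|\le\bar k$, $\|a_T\|_2\le C$ and $\|a_T\|_1\le C\kappa^{3/4}\sqrt n$.*

*(c) Constraints (4) and (5) are feasible.*

*(d) For every set J with $|J|\le s$, $\|u^{N\cup J}-u^N\|_2\le C\tau\sqrt s$.*

*Proof.* (a) The quantity $\|Au^N\|_2^2$ is the maximum of $2\alpha^Tu-\|Au\|_2^2$ over vectors u supported on N. Adding l to N raises it by at least $a_l^2/\|Ae_l\|_2^2\ge c\tau^2$. By (A8), it is at most C as long as $|N|\le\bar k$. The procedure therefore stops with $|N|\le C\tau^{-2}=o(\bar k)$. Together with (A8), this proves the upper bound in (7).

For the lower bound, let u attain $V_\beta(s^2/\nu)$. Since $\alpha=A^Tg-a$,

$$2\alpha^Tu-\|Au\|_2^2\le\|g\|_2^2+2\tau\|u\|_1\le\hat V+C\sqrt\nu.$$

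Now apply (A8).

(b) For $|J|\le\bar k$, we have $\|a_J\|_2\le\|A_J\|_{op}\|g\|_2+1\le C$. Since $\bar k\tau_1^2\to\infty$, this forces $|T|\le\bar k$. Hence $\|a_T\|_2\le C$ and $\|a_T\|_1\le C/\tau_1\le C\kappa^{3/4}\sqrt n$.

(c) Let $\Theta=I_b^{-1}$ and take $W_l=A\Theta e_l$. Then B consists of the rows of $\Theta(A^TA-I_b)$ indexed by T. Apply (A2) to the sub-Gaussian vectors $\sqrt{\hat w_i}X_i$ and $\sqrt{\hat w_i}\Theta X_i$. This gives the first and third bounds in (4). It also gives

$$\|(Bv)_J\|_2^2\le C(|J|+s)\frac{\log p}m\|v\|_2^2$$

for all $J\subseteq T$ and all 2s-sparse v. Take $J=\{l\in T:a_l^2>x\}$ and integrate over $0<x<\tau^2$. Since $\|a_T\|_2^2+s\tau^2\le C$, this proves (5).

For the second bound in (4), put $G_i=X_i^T\Theta e_l$, so that $W_{il}^4/\hat w_i^2=G_i^4/m^2$. With high probability, $G_i^4$ equals $\tilde G_i:=\min(G_i^4,CG_i^2\log p)$ for all i and l. For $t=c/\log p$,

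$$Ee^{t\tilde G_i}\le1+tE[G_i^4e^{CtG_i^2\log p}]\le e^{C't}.$$

Thus $P(\sum_i\tilde G_i>2C'm)\le e^{-c'm/\log p}$. A union bound over l applies because $(\log p)^2=o(m)$. None of the constants in this part depends on $C_1$.

(d) With $D=N\cup J$, we have $(A^TA)_{DD}(u^D-u^N)_D=-a_D$ and $a_N=0$. Now use (A8). ∎

#### A.3.3 The correction

From now on, condition also on features for which the preceding high-probability events hold. Then g, a and W are fixed.

**Lemma 4.** *We have $\hat L=a^T\delta+o_P(1)$.*

*Proof.* By (A6), the coordinates outside T contribute at most $\tau_1\|\delta\|_1\le C\kappa^{1/8}$ to $a^T\delta$.

Put $\eta=B\delta$, $x_l=\delta_l+\eta_l$ and $\omega_l=W_l^T\varepsilon$. Then $W_l^TR=x_l+\omega_l+W_l^Tr$. By (4), (A6) and (A8),

$$\|\eta\|_\infty\le C\kappa^{7/8},\qquad\|\eta\|_2\le C\|\delta\|_2.\tag{A9}$$

Since $t_l\ge\nu^{-1/2}\ge1$ and $\|W_l\|_2\le C_1$,

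$$|f_l'(y)|\le C\min\{1,\nu(1+y^2)\},\qquad|f_l''(y)|\le C.\tag{A10}$$

Dropping r therefore changes $\hat L$ by at most $C\|a_T\|_2\|W\|_{op}\|r\|_2=o(1)$. It remains to study

$$F(\varepsilon)=\sum_{l\in T}a_lf_l(x_l+\omega_l).$$

*The mean.* By (4) and the Cauchy–Schwarz inequality,

$$\sum_iE|W_{il}\varepsilon_i|^4\le\frac Cm,\qquad\sum_iE|W_{il}\varepsilon_i|^3\le\frac C{\sqrt m},$$

$$\big|\operatorname{Var}\omega_l-\|W_l\|_2^2\big|\le\sum_i\frac{W_{il}^2}{\hat w_i}|w_i-\hat w_i|\le C\|\Delta\|_2.$$

The third derivative of $f_l$ is bounded. By Lindeberg's replacement argument, replacing $\omega_l$ with a centered Gaussian variable of the same variance changes the mean of $f_l(x_l+\omega_l)$ by $O(m^{-1/2})$. Hence, uniformly in l,

$$Ef_l(x_l+\omega_l)=x_l-\{1+O(\|\Delta\|_2)\}\,t_l\sin(x_l/t_l)+O(m^{-1/2}).\tag{A11}$$

At most 2s indices have $\delta_l\ne0$. For each of them, (A11) differs from $\delta_l$ by at most $Ct_l$. Since $|a_l|t_l=\sqrt\nu/s$, they contribute at most $C\sqrt\nu$ to $|EF-a_T^T\delta_T|$.

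For the other indices, $x_l=\eta_l$. Using $|y-\sin y|\le\min(y^2,|y|^3)$, their contribution is at most

$$\sum_{l\in T}|a_l|\min\Big(\frac{\eta_l^2}{t_l},|\eta_l|^3\Big)+C\|\Delta\|_2\|a_T\|_2\|\eta\|_2+\frac{C\|a_T\|_1}{\sqrt m}.$$

The last two terms are $O(\kappa^{3/4})$. Under (5), the first is at most

$$\frac s{\sqrt\nu}\sum_{l\in T}a_l^2\eta_l^2\le\frac{Cs\log p}{m\sqrt\nu}\|\delta\|_2^2\le\frac{C\kappa^{7/4}}{\sqrt\nu}\le C\kappa^{13/8}.$$

Without (5), it is at most $\tau\|\eta\|_\infty\|\eta\|_2^2\le C\kappa^{5/8}\log p$. This tends to zero when $s\le\sqrt n/(\log p)^3$. In either case, $EF=a_T^T\delta_T+o(1)$.

*The variance.* By (A10), $\sup|\partial_i^2F|\le M_i:=C\sum_l|a_l|W_{il}^2$. Let $\varepsilon^{[i]}$ be ε with its ith entry replaced by zero. Then

$$|F(\varepsilon)-F(\varepsilon^{[i]})|\le|\varepsilon_i||\partial_iF(\varepsilon^{[i]})|+M_i\varepsilon_i^2,\qquad|\partial_iF(\varepsilon^{[i]})|\le|\partial_iF(\varepsilon)|+M_i|\varepsilon_i|.$$

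Since $\varepsilon_i$ is independent of $\varepsilon^{[i]}$, the Efron–Stein inequality gives

$$\operatorname{Var}F\le\sum_iE\{F(\varepsilon)-F(\varepsilon^{[i]})\}^2\le CE\|\nabla F\|_2^2+C\sum_iM_i^2/\hat w_i^2.$$

By the Cauchy–Schwarz inequality and (4), the last sum is at most $C\|a_T\|_1^2/m\le C\kappa^{3/2}$. For the gradient term,

$$E\|\nabla F\|_2^2\le\|W\|_{op}^2\sum_{l\in T}a_l^2\,Ef_l'(x_l+\omega_l)^2\le C(s\tau^2+\nu^2)\to0.$$

The last inequality uses the constant bound in (A10) when $\delta_l\ne0$. When $\delta_l=0$, it uses the other bound, together with $|x_l|\le1$ and $E\omega_l^4\le C$. Chebyshev's inequality completes the proof. ∎

#### A.3.4 Proofs of Theorem 2 and Theorem 1(ii)

By (A7) and Lemma 4,

$$\sqrt m(\hat\theta-\theta)=g^T\varepsilon+g^Tr+(a^T\delta-\hat L)=g^T\varepsilon+o_P(1).$$

The initial choice of N ensures $g\ne0$. Put $Z_n=g^T\varepsilon/\|g\|_2$, whose conditional variance tends to one. By (A2) and (A8),

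$$\sum_iE(g_i\varepsilon_i)^4\le\frac C{m^2}\sum_i(X_i^Tu^N)^4\le C\frac{|N|\log p}m\|u^N\|_2^4\le C\kappa\|g\|_2^4.$$

Lyapunov's theorem proves (6). Lemma 3(a) gives (7) and the bound on $|N|$. If $\alpha=e_j$, then $\hat V\ge1/\|Ae_j\|_2^2\ge c$, so the studentized statistic is asymptotically standard normal. This proves Theorem 2.

By a diagonal argument, there is a sequence $K_n\to\infty$ with $V_{\beta^0}(K_ns^2)\to V^*$. Take any $\nu\to0$ with $\nu\ge\max(K_n^{-1/3},\kappa^{1/4})$. By monotonicity, both $V_{\beta^0}(s^2/\nu)$ and $V_{\beta^0}(s^2/\nu^3)$ tend to $V^*$. Moreover, $V_\beta(d)-V_{\beta^0}(d)\to0$ uniformly in d and $\beta\in\mathcal B$. Thus $\hat V\to V^*$ in probability. Since $m/n\to1$, (6) proves Theorem 1(ii). ∎

### A.4 Proof of Theorem 3

Here $\alpha=e_j$ and $\hat w_i=1$, so N depends only on the features. Let $\bar A=\mathbf X/\sqrt n$, and let $\bar u^D$ be the analogue of $u^D$ for $\bar A$. Let ε be the vector of all n errors. The squared standard error in the subset interval is $\bar u_j^D/n$, and

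$$\sqrt n\{\hat\beta_j(D)-\beta_j\}=(\bar A\bar u^D)^T\varepsilon+\sqrt n(\bar A^T\bar A\bar u^D-e_j)^T\beta.\tag{A12}$$

The vector $\bar A^T\bar A\bar u^D-e_j$ vanishes on D. The bound (A8) also holds for $\bar A$.

*Part (i).* Run Algorithm 1 with $\nu\to0$ so slowly that $s^2/\nu^3\le d$. Choose $D=N\cup J$, with $|J|\le s$, to minimize $|\hat\beta_j(D)-\hat\theta|$. With high probability $|D|\le d$. Otherwise use $D=\{j\}$.

By (A8) and Lemma 3(d), $\|\bar u^{N\cup J}-u^N\|_2=o(1)$ uniformly in J. In particular, $\bar u_j^D=\hat V+o(1)$. Pad g with zeros on the pilot observations. Then

$$\|\bar Au^N-g\|_2^2=\|\bar Au^N\|_2^2+(1-2\sqrt{m/n})\|g\|_2^2=o(1).$$

For $J=S_*$, the second term in (A12) is zero. Hence

$$\sqrt n\{\hat\beta_j(N\cup S_*)-\beta_j\}=g^T\varepsilon+o_P(1)=\sqrt n(\hat\theta-\beta_j)+o_P(1).$$

The minimizing set D therefore satisfies $\hat\beta_j(D)=\hat\theta+o_P(n^{-1/2})$. Theorem 2 gives the coverage.

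*Part (ii).* By (A8), with high probability every subset interval with $|D|\le d$ has half-length at most

$$z\{V_0(d)+o(1)\}^{1/2}/\sqrt n=(z+o(1))/\sqrt n.$$

Apply Theorem 1(iii) to the center of the interval, with $\beta^0=0$, with $k+1$ in place of d, and with any $x>z$. Since $V_0(k+1)=1/(1-\varrho^2)$, letting $x\downarrow z$ proves the claim.

*Part (iii).* Now $A=\bar A$ and $\tau=\nu/(s\sqrt{\log p})\ge\tau_1$. The proofs of the size bound in Lemma 3(a) and of Lemma 3(d) are unchanged. Lemma 2 with $n_1=n$ gives $\|\delta\|_2\le C\sqrt{s\log p}$ for $\delta=\sqrt n(\beta-b)$.

Since b is supported on D, the second term in (A12) equals

$$a^T\delta+(u^D-u^N)^TA^TA\delta.$$

Its absolute value is at most $\tau\|\delta\|_1+C\tau\sqrt s\|\delta\|_2\le C\nu$.

Given the features, for each fixed J with $|J|\le s$, the variable $(u^{N\cup J}-u^N)^TA^T\varepsilon$ is centered Gaussian with standard deviation at most $C\tau\sqrt s$. There are at most $(p+1)^s$ such sets. With high probability, all these variables are therefore bounded by $C\tau s\sqrt{\log p}=C\nu$.

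It follows that (A12) equals $g^T\varepsilon+o_P(1)$. Given the features, $g^T\varepsilon$ is exactly $\mathcal N(0,\hat V)$. Since $\bar u_j^D=\hat V+o_P(1)$ and $\hat V\ge c$, the coverage tends to $1-q$. ∎
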